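# Worst-Case Iteration Counts of ℓ₁-Squared Regularization for Gaussian Matrices and Restricted Isometries

Claude

*Autonomous unpublished manuscript*

***Abstract*—Foucart and Koslicki proposed to approximate ℓ₁-minimizers by running the Lawson–Hanson algorithm on an ℓ₁-squared regularized problem with a large parameter λ. They asked whether restricted isometry conditions keep the number of iterations proportional to the sparsity. For almost sparse vectors, we show that this fails even for typical matrices. With probability tending to one, a Gaussian $m\times N$ matrix with $2m\le N\le\exp(m^{1/5})$ admits vectors, depending on the matrix and arbitrarily close to a 1-sparse vector, that require at least $2^{\lfloor m^{1/4}\rfloor}$ iterations for all sufficiently large λ. For sparse vectors and noisy measurements, we also locate, up to a constant factor, the value of λ at which the worst case under a restricted isometry condition jumps from linear to exponential. All counts refer to exact termination in exact arithmetic.**

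***Index Terms*—compressive sensing, nonnegative least squares, Lawson–Hanson algorithm, Gaussian matrices, restricted isometry property, Klee–Minty cubes.**

This note is about the cost of recovering $x\in\mathbb R^N$ from $y=Ax+e\in\mathbb R^m$ through one of the three programs studied in [7]:

• *nonnegative least squares:*
$$\min\|Az-y\|_2^2\quad\text{subject to }z\ge0;\tag{NNLS}$$

• *ℓ₁-squared nonnegative regularization:*
$$\min\|z\|_1^2+\lambda^2\|Az-y\|_2^2\quad\text{subject to }z\ge0;\tag{NNREG}$$

• *ℓ₁-squared regularization:*
$$\min\|z\|_1^2+\lambda^2\|Az-y\|_2^2.\tag{REG}$$

Call *atoms* the columns of $A$, together with their negatives in the case of (REG). Each program amounts to minimizing $f(z)=\|Mz-b\|_2^2$ over $z\ge0$, where $b=(0,y)$ and $M$ has a column $(1/\lambda,a)$ for each atom $a$. For (NNLS), we read $1/\lambda=0$. The solver (see [11, Chapter 23]) is the

• *Lawson–Hanson algorithm:* start from $z=0$ and the active set $S=\emptyset$. While some *score* $w_j=\langle M_j,b-Mz\rangle$ is positive, perform the following *iteration*. Insert an index of largest score into $S$ and compute the least squares solution $z^S$ supported on $S$. If $z^S$ is positive on $S$, set $z=z^S$ and end the iteration. Otherwise, move $z$ towards $z^S$ as far as nonnegativity allows, delete the vanishing entries from $S$, recompute $z^S$, and test again.

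The active columns of $M$ remain linearly independent, and each iteration strictly decreases $f$.

For Gaussian matrices, $s\lesssim m/\ln(eN/m)$, and $\lambda^2\ge s$, it is proved in [7] that the solution $x^\lambda$ of (REG) satisfies
$$\|x-x^\lambda\|_1\le C\sigma_s(x)_1+D\sqrt s\,\|e\|_2+\frac{Es}{\lambda^2}\|x\|_1,\tag{1}$$
where $\sigma_s(x)_1$ is the ℓ₁-distance from $x$ to the $s$-sparse vectors. With high probability, this holds for all $x$ and $e$ simultaneously, and the bound improves as $\lambda\to\infty$. The authors ask whether restricted isometry conditions bound the number of iterations by a multiple of the sparsity, as they do for orthogonal matching pursuit (see [15]).

Section I shows that no polynomial bound on the number of iterations can accompany (1). Section II shows what restricted isometries guarantee for $s$-sparse vectors when $\lambda^2\gtrsim s$. The count is $O(s)$ while the last term of (1) dominates the noise term, and it can be exponential once that term is smaller by a constant factor.

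Exponential runs of the closely related method of Wolfe were first constructed in [3], for another insertion rule. The closest earlier work is that of Disser and Mosis [5], who show that Wolfe's method generalizes the simplex method and carry a lower bound over to the Lawson–Hanson algorithm. These examples rely on specially designed matrices. We know of no earlier superpolynomial bound for Gaussian matrices or under restricted isometry conditions. For the performance of the algorithm in sparse recovery experiments, see [4].

Below, $C$ and $c$ denote positive absolute constants, $\|\cdot\|$ is the Euclidean or operator norm, and the $e_i$ are coordinate vectors. For a set $S$ of linearly independent atoms forming a matrix $A_S$, let $P_S$ project onto the orthogonal complement of their span, and put $\pi_S=(A_S^\dagger)^*\mathbf 1$. The normal equations give $z^S$ and the score at $z^S$ of any atom $a$ as
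$$z^S=A_S^\dagger y-\nu A_S^\dagger\pi_S,\qquad w(a)=\langle a,P_Sy\rangle+\nu\big(\langle a,\pi_S\rangle-1\big),\qquad \nu=\frac{\langle\pi_S,y\rangle}{\lambda^2+\|\pi_S\|^2}.\tag{2}$$

## I. Gaussian Matrices

### A. Statement and Rationale

For $t\in(0,1]$, set $\theta_1=1$ and $\theta_k=t\,m^{-5(k-1)}$ for $2\le k\le m$.

**Theorem 1.** *Let $A\in\mathbb R^{m\times N}$ have independent Gaussian entries of mean zero and variance $1/m$, with $2m\le N\le\exp(m^{1/5})$. With probability tending to one as $m\to\infty$, there are distinct indices $j_1=1,j_2,\dots,j_m$ with the following property. For every $t\in(0,1]$ and every $\lambda\ge m^{5m}/t$, the Lawson–Hanson algorithm applied to (NNREG) or (REG) with*
$$y=Ax,\qquad x=\sum_{k=1}^m\theta_ke_{j_k},$$
*performs at least $m+2^{\lfloor m^{1/4}\rfloor}-1$ iterations. No ties occur in these iterations.*

Only the positions of the entries of $x$ depend on $A$. One may view $y$ as an exact measurement of a very compressible vector, or as a measurement of $e_1$ with arbitrarily small noise. The proof also shows that orthogonal matching pursuit recovers this $x$ in $m$ steps.

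Once $m$ independent atoms are active, $P_Sy$ vanishes, and (2) ranks the atoms as Dantzig's simplex rule does for basis pursuit. We therefore look for a Klee–Minty cube [10] inside $A$. As in the variant of [9], all exponential scales are placed in the right-hand side. An $n$-dimensional cube appears modulo a given set of $m-2n$ columns with probability $\exp(-O(n^3\ln m))$, while exponentially many such sets are available. A second moment argument produces one, and the decay of $x$ leads the algorithm to it.

There is no conflict with the polynomial average-case and smoothed bounds of [1], [13]. These concern another pivot rule, and they do not allow the remaining data to be chosen after the random matrix.

### B. Hard Configurations

We assume that $m$ is large. We multiply $A$ by $\sqrt m$ and divide $\lambda$ by $\sqrt m$, so that the columns are standard Gaussian vectors and $\lambda\ge m^{9/2}/\theta_m$. Set
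$$n=\lfloor m^{1/4}\rfloor,\quad p=m-2n,\quad L=4n,\quad\rho=m^{1/9},\quad\gamma=1+m^{-2},\quad\eta=m^{-15n},$$
as well as $c_+=1$ and $c_-=1-m^{-3}$. In $\mathbb R^{2n+1}$, with coordinates numbered from $0$ to $2n$, define $3n$ *patterns* by
$$\begin{aligned}
\beta_{1,\pm}&=c_\pm\,(Le_1\mp\gamma\rho\,e_0),\\
\beta_{i,\pm}&=c_\pm L\Big(e_{2i-1}\mp\frac{2\gamma}3(e_{2i-3}+e_{2i-2})\Big),&&2\le i\le n,\\
\beta_{i,0}&=L\Big(e_{2i}-\frac12e_{2i-1}\Big),&&1\le i\le n.
\end{aligned}$$

Let $U=(u_1,\dots,u_p)$ be linearly independent columns of $A$. Let $g_1,\dots,g_p$ be their Gram–Schmidt vectors, completed to an orthonormal basis $g_1,\dots,g_m$. Put
$$\tau=1/\|\pi_U\|,\qquad Q=[\tau\pi_U,g_{p+1},\dots,g_m],$$
so that $Q$ has orthonormal columns. These data and $3n$ further columns $h_{i,*}$, one per pattern, form a *hard configuration* if the following conditions hold.

- **(H0)** For every pattern, $\|Q^*h_{i,*}-\min(\tau,1)e_0-\beta_{i,*}\|\le\eta$.
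- **(H1)** All columns have norm at most $2\sqrt m$, each $u_k$ is at distance at least $\sqrt n$ from the span of the other $u_l$, and $\tau\le1$.
- **(H2)** For $k\le p$, every column $a\ne u_k$ satisfies $|\langle a,g_k\rangle|\le3\rho$.
- **(H3)** Every column $a$ outside the configuration satisfies $|\langle a,\tau\pi_U\rangle|\le\rho$ and $\|P_Ua\|\le2\sqrt n$.

Fix a hard configuration. For $\omega\in\{\pm1\}^n$, consider
$$V_\omega=[u_1,\dots,u_p,h_{1,\omega_1},h_{1,0},\dots,h_{n,\omega_n},h_{n,0}],$$
written in the basis $(g_k)$. Let $V_+=[v_1,\dots,v_m]$ correspond to $\omega=(1,\dots,1)$. We take $j_k$ to be the index of $v_k$, so that $y=\sum_k\theta_kv_k$.

Moving each $h_{i,*}$ by at most $\eta$ makes the error in (H0) vanish. We call this the *ideal* case. In it, $V_\omega$ is upper triangular. By (H1), its leading $p\times p$ block has an inverse of norm at most $\sqrt m$, which also gives $\tau\ge1/m$.

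Solving with the transpose of the trailing block amounts to the recursions
$$\xi_{2i}=\tfrac12\xi_{2i-1},\qquad \xi_{2i+1}=\pm\tfrac{2\gamma}3(\xi_{2i-1}+\xi_{2i}).$$
The inverse of this block therefore has entries at most $\gamma^n/(c_-L)\le2/L$ in modulus, and norm at most $1$. The off-diagonal block has norm $O(\sqrt{mn})$. Hence, in both the ideal and the actual case,
$$\|V_\omega^{-1}\|\le m^2.\tag{3}$$
In particular, passing between the two cases changes $P_S$ and $\pi_S$ by $O(m^C\eta)$ when $S$ consists of columns of some $V_\omega$. Such errors are smaller than any fixed negative power of $m$, and we call them *negligible*.

For these sets $S$, we have $\|A_S^\dagger\|\le m^2$ and $\|\pi_S\|\le m^{5/2}$. Since $\|y\|\le4\sqrt m$, we obtain $|\nu|\le4m^3/\lambda^2$. Thus
$$\text{the terms containing }\nu\text{ in }z^S\text{ and }w(a)\text{ have size at most }\theta_m^2/m.\tag{4}$$

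Finally, we check that all the bases $V_\omega$ are feasible. Put $\Theta=\operatorname{diag}(\theta_k)$ and $d_k=\langle v_k,g_k\rangle\ge1$. The entries of $\Theta^{-1}V_\omega\Theta$ above the diagonal are $O(m^{-9/2})$. Those below the diagonal vanish outside the trailing block, where they are at most $\eta m^{10n}$ in modulus. The diagonal entries are $d_k+o(1)$. So this matrix differs from $\operatorname{diag}(d_k)$ by $o(1)$ in the $\ell_\infty$ operator norm, uniformly in $\omega$ and $t$. Since $y=V_+\Theta\mathbf 1$, we get $\Theta^{-1}V_\omega^{-1}y=\mathbf 1+o(1)$ entrywise, and
$$\text{all entries of }V_\omega^{-1}y\text{ lie in }[\theta_m/2,\,2].\tag{5}$$

### C. The Run of the Algorithm

We first show that the active set after $k\le m$ iterations is $S_k=\{v_1,\dots,v_k\}$. Suppose that $S_{k-1}$ has been reached. We have $\|\sum_{l>k}\theta_lv_l\|\le4m^{-9/2}\theta_k$, and $P_{S_{k-1}}v_k=d_kg_k$ up to a negligible error. By (2) and (4), every atom has score
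$$w(a)=\theta_k\big(d_k\langle a,g_k\rangle+O(m^{-4})\big).$$

If $k\le p$, then $d_k\ge\sqrt n$, while $|\langle a,g_k\rangle|\le3\rho\le\sqrt n/2$ for every other column. If $k>p$, then $d_k\ge L-\eta$, while (H0) and (H3) give $|\langle a,g_k\rangle|\le c_-L+\eta$ for every other column. In both cases, $d_k^2$ exceeds $d_k|\langle a,g_k\rangle|$ by at least $m^{-3}$. Hence $v_k$ is inserted.

By (3), the vector $A_{S_k}^\dagger y$ is within $4m^{-5/2}\theta_k$ of $(\theta_1,\dots,\theta_k)$. With (4), this shows that $z^{S_k}$ is positive on $S_k$, so nothing is deleted.

Next, suppose that the active set consists of the columns of some $V_\omega$. By (5), we have $\langle\pi_S,y\rangle>0$, so $\nu>0$. The scores are then a common positive multiple of
$$\bar w(a)=\tau\big(\langle a,\pi_S\rangle-1\big).$$
Since $\pi_S-\pi_U$ is orthogonal to $U$, we can write $\tau\pi_S=Q\xi$ with $\xi_0=1$. This gives
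$$\bar w(a)=\langle Q^*a-\tau e_0,\xi\rangle,\qquad\bar w(-a)=-\bar w(a)-2\tau.$$

We compute in the ideal case, which introduces only negligible errors. The active atoms have score zero, so $\xi$ is orthogonal to the active patterns. Consequently,
$$L\xi_{2i-1}=2L\xi_{2i}=\rho\gamma^i\omega_1\cdots\omega_i,\qquad\bar w(h_{i,-\omega_i})=2c_{-\omega_i}\,\rho\gamma^i\,\omega_1\cdots\omega_i.\tag{6}$$
Call $i$ *improving* if $\omega_1\cdots\omega_i=1$. Since $2\rho(c_-\gamma-1)\ge m^{-2}$, the scores (6) at improving indices exceed $2\rho$ by at least $m^{-2}$, and they increase with $i$ by gaps of at least $m^{-2}$.

All other atoms have score below $2\rho$:

- The negatives of active atoms have score $-2\tau$.
- The atoms $-h_{i,-\omega_i}$ have score at most $2\rho\gamma^n-2/m<2\rho$.
- For a column $a$ outside the configuration, (H3) and (6) give
$$\bar w(\pm a)\le\rho+2\sqrt n\cdot\frac{\rho\gamma^n}{L}\sqrt{5n/4}\le1.6\,\rho.$$

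Thus, if an improving index exists, the algorithm inserts $h_{i,-\omega_i}$ for the largest such $i$. By (4) and (5), the pivot lemma of Appendix A applies with $\mu=\theta_m/2$. The iteration therefore deletes $h_{i,\omega_i}$ and nothing else. In other words, it flips $\omega_i$.

Regard the indicators of the improving indices as binary digits, the $n$th being the least significant. The flip turns digit $i$ from $1$ to $0$ and all later digits from $0$ to $1$, so it subtracts one. The number starts at $2^n-1$, and hence at least $2^n-1$ iterations follow the first $m$. To prove Theorem 1, it remains to find a hard configuration.

### D. Existence of a Hard Configuration

Reserve one column of $A$ for each of the first $p-\lfloor m/2\rfloor$ positions of $U$, beginning with the first column of $A$. Reserve two candidates for each of the other positions, and $K=\lfloor m/(6n)\rfloor$ candidates for each pattern. All these columns are distinct, and there are at most $2m$ of them. A *selection* $\mathcal S$ picks one candidate for each position and each pattern.

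For each possible $U$, draw the completion $g_{p+1},\dots,g_m$ uniformly at random, using independent auxiliary randomness. Let $\mathcal F$ be the σ-algebra generated by these completions and by the candidates for the positions of $U$.

For a pattern $\beta$, let $\mathcal B_\beta$ be the ball of radius $\eta$ centered at $\hat\beta=\beta+\min(\tau,1)e_0$. With $\varphi$ the standard Gaussian density on $\mathbb R^{2n+1}$, define
$$W_{\mathcal S}=\prod_\beta\frac{\mathbb 1\{Q^*h_\beta\in\mathcal B_\beta\}}{\operatorname{vol}(\mathcal B_\beta)\,\varphi(Q^*h_\beta)}.$$
Given $\mathcal F$, the factors are independent and have mean one. Each is at most $\exp(Cn^2\ln m)$, so
$$W_{\mathcal S}\le e^\Lambda,\qquad\Lambda=Cm^{3/4}\ln m.$$
Let $Z$ be the average of $W_{\mathcal S}$ over all selections. Then $\mathbb EZ=1$, and we claim that
$$\mathbb EZ^2=1+o(1).\tag{7}$$

Consider two selections, marking the data of the second with primes. Let $T$ be the set of patterns for which they pick the same column. The quantity $\mathbb E[W_{\mathcal S}W_{\mathcal S'}\mid\mathcal F]$ is always at most $e^\Lambda$. It is also a product over the patterns, in which those outside $T$ contribute a factor of one.

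For $\beta\in T$, the vectors $Q^*h_\beta$ and $Q'^*h_\beta$ are jointly Gaussian given $\mathcal F$, with cross-covariance $R=Q^*Q'$. If $\|R\|_F\le1/2$, their joint density $\varphi_R$ satisfies
$$\frac{\varphi_R(u,v)}{\varphi(u)\varphi(v)}\le\det(I-R^*R)^{-1/2}e^{\langle u,Rv\rangle}\le2e^{\langle u,Rv\rangle}.$$
Indeed, the singular value decomposition reduces the first inequality to
$$\frac{2ruv-r^2(u^2+v^2)}{2(1-r^2)}\le ruv\qquad(u,v\in\mathbb R,\ 0\le r<1),$$
which follows from $u^2+v^2\ge2ruv$. The factor associated with $\beta$ is the average of this density ratio over $\mathcal B_\beta\times\mathcal B'_\beta$. Since $L\eta=o(1)$, we obtain
$$\mathbb E[W_{\mathcal S}W_{\mathcal S'}\mid\mathcal F]\le3^{|T|}\exp\Big(\sum_{\beta\in T}\langle\hat\beta,R\hat\beta'\rangle\Big)\quad\text{if }\|R\|_F\le\tfrac12.\tag{8}$$

Let $U_0=U\cap U'$, let $P=P_{U_0}$, and let $d=m-|U_0|$ be the rank of $P$. For a uniformly chosen pair of selections, $|U\setminus U'|$ is binomial with parameters $\lfloor m/2\rfloor$ and $1/2$. The pairs with $d<m/10$ therefore contribute at most $e^{\Lambda-cm}=o(1)$ to $\mathbb EZ^2$. Assume from now on that $d\ge m/10$.

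We have $(I-P)\pi_U=(I-P)\pi_{U'}=\pi_{U_0}$, and the other columns of $Q$ and $Q'$ lie in the range of $P$. Hence
$$R=(PQ)^*PQ'+\kappa\,e_0e_0^*,\qquad\kappa=\tau\tau'\|\pi_{U_0}\|^2.$$

For a fixed set $S$ of at most $m$ Gaussian columns, $1/\|\pi_S\|$ is the distance from the origin to their affine hull. The mean of these columns is independent of their differences, so
$$|S|/\|\pi_S\|^2\sim\chi^2_{m-|S|+1}.\tag{9}$$
Outside an event of probability $\exp(-cm^{0.76})$, we thus have $\tau^2,\tau'^2\le m^{-0.24}$ and $\|\pi_{U_0}\|^2\le20$. This implies $\kappa\rho^2=o(1)$. The zeroth coordinates of $\hat\beta$ and $\hat\beta'$ are at most $2\rho$ in modulus, so $\kappa$ contributes at most $|T|$ to the exponent in (8).

Now apply to $U$ and its completion an independent uniform rotation $O$ of the range of $P$, extended by the identity on the span of $U_0$. This preserves the joint law of $(U,Q,U',Q')$. It leaves $\tau$ and $\kappa$ unchanged and replaces $PQ$ by $OPQ$. We use the concentration inequality on $SO(d)$ (see [12, Chapter 5]): if $F$ is $\ell$-Lipschitz for the Frobenius norm, then
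$$\mathbb E\exp(F(O)-\mathbb EF(O))\le\exp(C\ell^2/d).$$

First, $\|(OPQ)^*PQ'\|_F$ is $1$-Lipschitz and has mean at most $(2n+1)/\sqrt d=o(1)$. It therefore exceeds $1/4$ with probability at most $e^{-cm}$.

Second, the function $\sum_{\beta\in T}\langle OPQ\hat\beta,PQ'\hat\beta'\rangle$ is linear in $O$ and has mean zero. Its Lipschitz constant is at most
$$\Big\|\sum_{\beta\in T}\hat\beta\,\hat\beta'^*\Big\|_F\le CL^2\sqrt{|T|}.$$
To see this, note that the matrix of patterns has a bounded number of nonzero entries in each row and column. The matrices with columns $\hat\beta$ and $\hat\beta'$, $\beta\in T$, thus have operator norm $O(L)$ and Frobenius norm $O(L\sqrt{|T|})$. Since $L^4/d=O(1)$, the exponential moment of this function is at most $e^{C|T|}$.

We use the bound $e^\Lambda$ on the two exceptional events and (8) elsewhere. This yields, for an absolute constant $C_1$,
$$\mathbb E[W_{\mathcal S}W_{\mathcal S'}]\le C_1^{|T|}+2\exp(\Lambda-cm^{0.76}).$$
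For a uniformly chosen pair, $|T|$ is binomial with parameters $3n$ and $1/K$. Therefore $\mathbb EZ^2\le(1+C_1/K)^{3n}+o(1)$, and (7) follows from $n/K\to0$.

It remains to secure (H1)–(H3). Fix a selection and consider the probability measure with density $W_{\mathcal S}$. Under it, (H0) holds, and the components of the $h_\beta$ orthogonal to the range of $Q$ remain standard Gaussian. The other columns and the completion keep their joint law. We observe that:

- the squared distances in (H1) have law $\chi^2_{2n+1}$, and $\tau$ is governed by (9);
- each column has norm at most $2\sqrt m$, except with probability $e^{-cm}$;
- each inner product in (H2) is conditionally Gaussian, with variance at most one and mean at most $2\rho$ in modulus;
- in (H3), $\langle a,\tau\pi_U\rangle$ is standard Gaussian and $\|P_Ua\|^2$ has law $\chi^2_{2n}$.

So one of these conditions fails with probability at most $CNm(e^{-\rho^2/2}+e^{-cn})=o(1)$.

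Let $Z_{\rm bad}$ be the part of $Z$ coming from selections that violate one of (H1)–(H3). We have just shown that $\mathbb EZ_{\rm bad}=o(1)$, while $Z\to1$ in probability by (7). With probability tending to one, $Z>Z_{\rm bad}$, and then some selection is a hard configuration. This proves Theorem 1. ∎

## II. Restricted Isometries

Theorem 1 uses a very large parameter, although one with only $O(m\ln m)$ digits when $t=1$. If $A$ is only required to have a small restricted isometry constant $\delta_k$, much smaller values of $\lambda$ suffice, and the count becomes fully exponential.

### A. Above the Threshold

**Theorem 2.** *For each $\delta\in(0,1)$, there is a constant $C_\delta$ with the following property. For every $k\ge1$ and $\lambda>0$, there are $A\in\mathbb R^{m\times N}$ and $e\in\mathbb R^m$ with*
$$m<N\le C_\delta k,\qquad\delta_k(A)\le\delta,\qquad\lambda^2\|e\|_2\le C_\delta\sqrt k,$$
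*such that, for $y=Ae_1+e$, the Lawson–Hanson algorithm performs at least $2^k$ iterations on each of (NNLS), (NNREG), and (REG).*

Since $\lambda$ is arbitrary, any positive noise level can make (NNLS) exponential.

Let $n$ be the maximum of $k$ and a large absolute constant. Take a hard configuration with $n^4$ rows and the corresponding run for (NNREG). Eliminate $U$ as described in Appendix A, and discard the columns outside the configuration. This leaves a nonnegative least squares instance $(B,b')$, with $B\in\mathbb R^{(2n+1)\times3n}$, on which the algorithm performs at least $2^n$ iterations without ties.

Let $q$ be a large multiple of $n$, and let $G\in\mathbb R^{q\times3n}$ have independent entries $\pm q^{-1/2}$ with equal probabilities. Form $H\in\mathbb R^{3q\times3n}$ as follows. Its first $q$ rows have all entries equal to $1/q$. The remaining rows are $G_1/\sqrt2,-G_1/\sqrt2,G_2/\sqrt2,-G_2/\sqrt2,\dots$, where $G_i$ is the $i$th row of $G$. Then
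$$H^*\mathbf 1=\mathbf 1,\qquad\Big|\sum_{l>r}H_{l,j}\Big|<1\quad\text{for all }j\text{ and all }r\ge1.\tag{10}$$

The standard norm bounds for sign matrices (see [14, Theorems 4.4.5 and 4.6.1]) and a union bound show that, with positive probability, $\|G^*G-I\|\le C\sqrt{n/q}$ and any $n$ rows of $G$ have norm at most $C\sqrt{(n/q)\ln(eq/n)}$. The top block of $H$ has norm $\sqrt{3n/q}$. Choosing $q/n$ large in terms of $\delta$ therefore gives $\delta_k([\,I\ \ H\,])\le\delta/2$.

With $t=2/\lambda^2$ and a small $\alpha>0$, put
$$A=\begin{bmatrix}I&H\\0&\alpha B\end{bmatrix},\qquad y=\begin{bmatrix}e_1+t\mathbf 1+\alpha\,(3q,\dots,2,1)^*\\ \alpha^2b'\end{bmatrix}.$$
The asserted bounds on $N$, $\delta_k(A)$, and $e$ hold when $\alpha$ is small enough.

We claim that the algorithm first inserts the columns $1,\dots,3q$ in order, without deletions. Consider $\alpha=0$. Initially, the first column has score $1+t$, while no other atom has score above $1/q+t$. At the active set $\{1,\dots,r\}$, formula (2) gives
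$$\nu=\frac{1+rt}{\lambda^2+r}<t,$$
or $\nu=0$ for (NNLS). The active coefficients are thus positive, and the remaining identity columns have score $t-\nu$. The $j$th column of the second block has score $(t-\nu)\sum_{l>r}H_{l,j}$. By (10) and the identity $w(-a)=-w(a)-2\nu$, these columns and all negative atoms have score strictly below $t-\nu$. The strict inequalities persist for small $\alpha>0$, and the perturbation of $y$ orders the identity columns as claimed.

Now eliminate the first $3q$ columns. Since $H^*\mathbf 1=\mathbf 1$, the $j$th column of the second block of $M$ is a combination of these columns plus the orthogonal vector $(0,0,\alpha B_j)$. The algorithm therefore follows its run on $(B,b')$, with coefficients multiplied by $\alpha$, as long as it deletes no identity column and inserts no negative atom.

Neither happens during the next $2^n$ iterations if $\alpha$ is small. Indeed, in each of the finitely many least squares solutions involved, the identity coefficients change by $O(\alpha)$ and $\nu$ does not change. In the case of (REG), the negative atoms thus have score $-2\nu+O(\alpha^3)<0$. This proves Theorem 2. ∎

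### B. Below the Threshold

**Theorem 3.** *There is an absolute integer $C_0$ with the following property. Suppose that $\delta_{C_0s}(A)\le1/2$, that $x$ is $s$-sparse, and that*
$$\lambda^2\ge C_0s,\qquad\lambda^2\|e\|_2\le\sqrt s\,\|x\|_1.\tag{11}$$
*Then the Lawson–Hanson algorithm solves (REG) in at most $C_0s$ iterations. If $x\ge0$, the same holds for (NNREG), and also for (NNLS) when $e=0$.*

By Theorem 2 with $k=C_0s$, the second condition in (11) is sharp up to a constant factor.

We first check that some minimizer has $k=O(s)$ nonzero entries, in the spirit of [6]. This is clear for (NNLS) and for $x=0$. Otherwise, let $x^\lambda$ be a minimizer, $r=y-Ax^\lambda$, and $\nu_0=\|x\|_1/\lambda^2$. With $J=\operatorname{supp}(x)$, the robust null space property (see [8, Theorem 6.13]) gives $\|v_J\|_1\le\|v_{\overline J}\|_1+C\sqrt s\|Av\|$ for all $v$. Taking $v=x^\lambda-x$ yields
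$$\|x\|_1-\|x^\lambda\|_1\le C\sqrt s\,(\|r\|+\|e\|).\tag{12}$$

Comparing the objective values at $x^\lambda$ and $x$ gives
$$\|r\|^2-\|e\|^2\le2\nu_0\big(\|x\|_1-\|x^\lambda\|_1\big).$$
With (11) and (12), we obtain $\|r\|\le(1+2C)\sqrt s\,\nu_0$. For large $C_0$, inequality (12) then implies $\|x^\lambda\|_1\ge\|x\|_1/2$.

On the support of $x^\lambda$, optimality requires $|\langle a_j,r\rangle|=\|x^\lambda\|_1/\lambda^2\ge\nu_0/2$. Any $l\le C_0s$ indices of this support thus satisfy $l\nu_0^2/4\le\frac32\|r\|^2$. Hence $k\le6(1+2C)^2s$ for large $C_0$.

Let $z^\star\ge0$ be the corresponding $k$-sparse minimizer of $f$. Consider one of the first $C_0s-k$ iterations. Let $z$ be its starting point, $w$ the largest score at $z$, $\Delta=f(z)-f(z^\star)$, and $T=\operatorname{supp}(z^\star)\setminus\operatorname{supp}(z)$. Then
$$\tfrac12\|z^\star_T\|^2\le\|M(z-z^\star)\|^2\le\Delta\le2w\|z^\star_T\|_1.\tag{13}$$
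The first inequality follows from the restricted isometry property. For (REG), note that the signed iterate is zero or has the wrong sign at each index of $T$. The second follows from the optimality of $z^\star$. The third follows from convexity, since active atoms have score zero.

Following an idea of [2], call an iteration *good* if it deletes at most one index. Deletions never outnumber insertions, so at least half of any initial sequence of iterations is good. A good iteration goes from $z$ to its endpoint $z'$ in at most two moves. Each move $v$ towards a least squares solution lowers $f$ by at least $\|Mv\|^2$.

The inserted index $j$ is still active at $z'$, since otherwise $f$ could not have decreased. Its score thus falls from $w$ to zero. As $\|M_j\|^2\le2$, we deduce that
$$f(z)-f(z')\ge\tfrac12\|M(z'-z)\|^2\ge\frac{w^2}4\ge\frac{\Delta^2}{16\|z^\star_T\|_1^2}.\tag{14}$$

For $l\in\mathbb Z$, choose $T_l$ to maximize $\|z^\star_{T_l}\|_1$ subject to $\|z^\star_{T_l}\|^2\le2\cdot4^l$, and put $\psi_l=2^{-l}z^\star_{T_l}$. By (13) and (14), at most $256\|\psi_l\|_1^2$ of the good iterations under consideration start with $\Delta\in(4^{l-1},4^l]$.

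We have $0\le\langle\psi_l,\psi_{l'}\rangle\le2\cdot2^{-|l-l'|}$, so the Gram matrix of the $\psi_l$ has norm at most $6$. Therefore
$$\sum_l\|\psi_l\|_1^2=\sum_l\langle\psi_l,\mathbf 1_{\operatorname{supp}(z^\star)}\rangle^2\le6k.$$
There are thus at most $1536k$ such good iterations. For large $C_0$, we have $C_0s-k>3072k$, so the algorithm stops within $3072k$ iterations. This proves Theorem 3. ∎

## III. Conclusion

Under a restricted isometry condition, the question of [7] has a positive answer for exact measurements of sparse vectors, and for the regularized programs throughout the range (11). This guarantee does not survive a large enough constant-factor increase of $\lambda$, nor, for (NNLS), any noise at all. When $\lambda$ is very large, even a typical Gaussian matrix admits superpolynomial runs on almost sparse vectors.

The argument of Subsection I-C also applies to the simplex method. For the matrices of Theorem 1, Dantzig's rule started at $V_+$ makes at least $2^{\lfloor m^{1/4}\rfloor}-1$ pivots on the program $\min\{\sum_jz_j:Az=y,\ z\ge0\}$.

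These lower bounds concern exact termination and data adapted to the matrix. They do not rule out early stopping, or a fast run when $x$ is independent of $A$. We do not know whether the exponent $1/4$ can be raised to $1$, or how small $\lambda$ may be in Theorem 1.

## Appendix A

The following lemma is the form of the connection with the simplex method (compare [5]) that was used in Subsection I-C.

**Pivot lemma.** *Consider (NNREG) or (REG). Let $S$ and $S'=S\cup\{j\}\setminus\{i\}$ be distinct sets of $m$ linearly independent atoms, and let $x^S,x^{S'}$ be the coefficient vectors of $y$ in these bases. Suppose that their entries on $S$ and $S'$, respectively, lie in $[\mu,2]$ with $\mu>0$, and that*
$$\|z^S-x^S\|_\infty\le\mu^2/6,\qquad\|z^{S'}-x^{S'}\|_\infty\le\mu^2/6.$$
*If an iteration inserts $j$ into $S$, then it ends with active set $S'$.*

Since $j$ has positive score, (2) gives $\langle a_j,\pi_S\rangle>1$. Expanding $\langle\pi_S,y\rangle$ in both bases yields
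$$\|x^S\|_1-\|x^{S'}\|_1=x^{S'}_j\big(\langle a_j,\pi_S\rangle-1\big)>0.$$
Hence there is $u_*>1$ for which the entries of $(1-u_*)x^S+u_*x^{S'}$ sum to zero. This vector also represents $y$, so it makes $f$ vanish. It is therefore the least squares solution on $S\cup\{j\}$, and the algorithm moves along
$$z(u)=(1-u)x^S+ux^{S'}+(1-u/u_*)(z^S-x^S),\qquad0\le u\le u_*.$$

The $i$th entry is positive at $u=0$ and negative at $u=u_*$. It vanishes at some $u_0$ with $|u_0-1|\le\mu/6$. At $u_0$, the $j$th entry is positive, and each entry indexed by $S\setminus\{i\}$ is at least $\mu-\mu/3-\mu^2/6>0$. Thus only $i$ is deleted. Since $z^{S'}$ is positive on $S'$, the iteration then ends. ∎

We finally record the elimination used in Subsection II-A. Let $U$ be the current active set, and let $\Pi$ project onto the orthogonal complement of the corresponding columns of $M$. For $S\supseteq U$, minimize first over the entries indexed by $U$. This shows that the remaining entries of $z^S$ form the least squares solution of $(\Pi M,\Pi b)$ on $S\setminus U$, with the same residual and the same scores. Until an index of $U$ is deleted, the algorithm therefore makes the same insertions and deletions as it does on $(\Pi M,\Pi b)$ started from zero.
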